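\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{myrem}{Remark}[section]
\newtheorem{myexa}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tN}{\tilde N(de,dt)}

\title{\bf Convexification by Money Burning in Progressive Optimal Control of Fully Coupled Forward-Backward Stochastic Systems with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper asks whether a forward-backward control problem with jumps and a small coupling constant $\kappa$ has nearly the same value as the decoupled problem. The state is scalar, the coefficients are Lipschitz and time independent, the jump measure is finite, and the controller may raise the running cost at will. The answer is in general negative. If the diffusion coefficient grows faster than the square root of the averaged jump integrand of the backward equation, then for every small $\kappa>0$ the value function is convex or identically $-\infty$, and it depends only on the convex envelope of the terminal cost. Under an additional boundedness assumption, we identify its limit as $\kappa\to0$, with the optimal error $O(\kappa)$, and show that the square root is the critical growth. Under the same assumption, a cap $M$ on the extra running cost keeps the value within $O(\kappa+\kappa^2M)$ of the decoupled one, and both terms are needed.

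\section{Introduction}

The general maximum principle of Peng \cite{Peng} was extended to recursive costs by Hu \cite{Hu}, and to fully coupled {\it forward-backward stochastic differential equations} (FBSDEs) by Hu et al.\ \cite{HJX}. Controlled jumps were considered by Tang and Li \cite{TL}, and Song et al.\ \cite{STW} introduced progressive controls for them. Recently, Wang et al.\ \cite{WSS} studied the progressive control of a fully coupled {\it FBSDE with Poisson jumps} (FBSDEP). In their system the diffusion coefficient $\sigma$ may depend on the jump integrand $\tilde Z$ of the backward equation, through $K_t=\int_\cE\tilde Z_{(t,e)}\nu(de)$.

In \cite{HJX,WSS} the state equation is solved by a contraction argument, as in Antonelli \cite{Ant}, Pardoux and Tang \cite{PT} and Li and Wei \cite{LW1}. For this purpose, the Lipschitz constant $\kappa$ in the backward variables is taken small. The cost of each fixed control is then close to its cost in the decoupled system, and one expects the same of the optimal value. The available dynamic programming results do not decide this point. Song and Wang \cite{SW} treat progressive controls for forward systems. Li and Wei \cite[Remark 3.1]{LW2} treat coupled systems, but exclude $\tilde Z$ from the forward coefficients because their comparison theorem requires it. A lack of comparison is known to cause time inconsistency (Karnam et al.\ \cite{KMZ}), but its effect on the value of the problem in \cite{WSS} does not seem to have been examined.

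We therefore ask: {\it is the weakly coupled control problem a small perturbation of the decoupled one?} We consider scalar, time-independent Lipschitz systems with a finite jump measure and small $\kappa$. One component $a_t\geqslant0$ of the control is simply added to the running cost, and we call its use {\it money burning}. The simplest instance is
\[
dX_t=(1+\kappa K_t)dW_t,\qquad Y_t=\E\Big[\cos X_T+\int_t^Ta_sds\,\Big|\,\mathcal F_t\Big],\qquad X_0=x.
\]
For $\kappa=0$ the infimum of $Y_0$ is $e^{-T/2}\cos x$. We shall see that it equals $-1$ for every small $\kappa>0$. Heuristically, the controller commits to burning a large sum if a jump occurs before a short time $\tau$. This keeps $K$ near a large number $k$. The expected cost is about $k\tau$, whereas the state acquires a variance of about $\kappa^2k^2\tau$. Noise is therefore asymptotically free.

In this setting we prove the following.
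\begin{itemize}
\item If $\sigma^2/k$ is unbounded as $k\to+\infty$, the value function is convex or $-\infty$, and the terminal cost can be replaced by its convex envelope (Theorem \ref{convex}). If, moreover, the costs are bounded, the value solves an ordinary differential equation which involves neither the initial state nor the forward coefficients (Corollary \ref{ode}).
\item Under the boundedness assumption (H3), we determine the weak coupling limit (Theorem \ref{limit}). With the above growth, it is the supremum of the convex Bellman subsolutions of the decoupled problem. If $k\geqslant1$ changes $\sigma$ by at most $O(\kappa\sqrt k)$, it is the decoupled value. If $a\leqslant M$, the distance to the decoupled value is $O(\kappa+\kappa^2M)$, which is sharp.
\end{itemize}
The variable $a$ is redundant when an unrestricted control is added to the drift at a coercive cost (Proposition \ref{coercive}). So the convexification also occurs in problems with no explicit money burning.

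The closest earlier work is on stochastic target problems, to which money burning links our problem: see Soner and Touzi \cite{ST} and, with jumps, Bouchard \cite{Bou} and Bayraktar and Li \cite{BL}. There, unbounded controls are known to impose a constraint on the value function and to modify the terminal condition. In \cite[Section 5]{BL} the constraint is described by an abstract function, and Cvitani\'c et al.\ \cite{CPT} obtained concave envelopes from unbounded volatility. What is new here is that an arbitrarily weak coupling creates such a constraint, although the control need not enter the forward equation, together with estimates that are uniform as the coupling vanishes. We borrow the shaking of coefficients from Krylov \cite{Kry} and the exponential change of variable from Kobylanski \cite{Kob}. Burning value after a Poisson signal is also a familiar device in repeated games \cite{SS}.

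Section 2 formulates the problem and gives two basic estimates. Section 3 contains the main results and examples, and Section 4 concludes. The longer proofs are collected in the Appendix.

{\it Notations.}\quad We write $\|\cdot\|$ for the norm of $\mathcal L^2=L^2(\cE,\nu)$, $\|\cdot\|_2$ for that of $L^2(P)$, and $\E_\rho=\E[\,\cdot\,|\mathcal F_\rho]$. The largest convex minorant of $\phi:\R\to\R$ is $\phi^{**}$, with $\phi^{**}\equiv-\infty$ if $\phi$ has no affine minorant. The value of $C$ may change between lines.

\section{Problem formulation and preliminaries}

\subsection{Problem formulation}

Fix $T>0$ and a nonempty Borel set $\mathbf U\subset\R^d$. We work on the canonical space of a one-dimensional Brownian motion $W$ and an independent Poisson random measure $N$, with the augmented natural filtration $\{\mathcal F_t\}$. The marks lie in a Polish space $\cE$, the compensator is $\nu(de)dt$, and $0<\lambda\triangleq\nu(\cE)<\infty$. Let $\tilde N$ be the compensated measure and $T_1$ the first jump time.

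A {\it control} is a triple $c=(u_t,\tilde u_{(t,e)},a_t)$ of bounded predictable processes with values in $\mathbf U\times\mathbf U\times[0,\infty)$. The bound may depend on $c$. For a horizon $r\in[0,T]$, consider
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX_t&=b(X_t,Y_t,Z_t,K_t,u_t)dt+\sigma(X_t,Y_t,Z_t,K_t,u_t)dW_t\\
&\quad+\int_\cE f\big(X_{t-},Y_{t-},Z_t,K_t,\tilde Z_{(t,e)},\tilde u_{(t,e)},e\big)\tN,\\
-dY_t&=\big[g(X_t,Y_t,Z_t,K_t,u_t)+a_t\big]dt-Z_tdW_t-\int_\cE\tilde Z_{(t,e)}\tN,\\
X_0&=x,\qquad Y_r=\phi(X_r),
\end{aligned}\right.
\end{equation}
where $K_t\triangleq\int_\cE\tilde Z_{(t,e)}\nu(de)$ and the coefficients are real Borel functions. All solutions are square integrable: $X,Y$ are adapted and c\`adl\`ag, $Z,\tilde Z$ are predictable, and
\[
\E\Big[\sup_t(X_t^2+Y_t^2)+\int_0^r(Z_t^2+\|\tilde Z_t\|^2)dt\Big]<\infty .
\]

\noindent{\bf Problem (SROCPJ).} With $J(r,x;c)\triangleq Y_0$, find $V(r,x)\triangleq\inf_cJ(r,x;c)$.

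\medskip
We denote by $V_M$ the infimum over controls with $a\leqslant M$. Thus $V_M\downarrow V$ as $M\to\infty$.

\begin{myrem}
This is the time-independent form of the problem in \cite{WSS}, with control domain $\mathbf U\times[0,\infty)$. Our $Z_t$ is the integral $\int_\cE Z_{(t,e)}\nu(de)$ of that paper, and we allow $f$ to depend on it. A progressive control acts separately between jumps and at jumps \cite[Section 3.1]{SW}. Here $u_t$ is its value between jumps, and $\tilde u_{(t,e)}$ is its value when a jump with mark $e$ occurs at time $t$. Our proofs apply unchanged to predictable controls, for which $\tilde u_{(t,e)}=u_t$.
\end{myrem}

\subsection{$L^2$-estimates of fully coupled FBSDEPs}

Below, $\psi$ stands for any of $b,\sigma,g,f$, and the arguments $\tilde z,e$ are present only for $f$.

\medskip
\noindent{\bf (H1)} (1) $\phi$ is $L$-Lipschitz, and for all values of the arguments
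\[
|\psi(x,y,z,k,\tilde z,u,e)-\psi(x',y',z',k',\tilde z',u,e)|
\leqslant L|x-x'|+\kappa\big(|y-y'|+|z-z'|+|k-k'|+|\tilde z-\tilde z'|\big).
\]

(2) $\psi(0,0,0,0,0,u,e)$ is bounded for $u$ in bounded sets, uniformly in $e$.

(3) $0\leqslant\kappa\leqslant\kappa_0$.

\medskip
The number $\kappa_0\in(0,\frac12]$ depends only on $L,T,\lambda$. It will be decreased finitely many times in the proofs. Put $\mathbf H\triangleq\R\times\R\times\mathcal L^2$. The first estimate is standard; compare \cite{LW1} and \cite[Proposition 2.1]{WSS}.

\begin{mypro}\label{stab}
For every $L'>0$ there are $\kappa',C>0$, depending only on $L',T$, with the following property. Consider an FBSDEP on $[\rho,r]$, where $\rho\leqslant r\leqslant T$ and $\rho$ is a stopping time. Let its coefficients be predictable and its terminal function $\mathcal F_r$-measurable, all square integrable at the origin. Suppose that $(b,\sigma,f)\in\mathbf H$ is $L'$-Lipschitz in $x$ and $\kappa'$-Lipschitz in $(y,z,\tilde z)\in\mathbf H$, and that the generator and the terminal function are $L'$-Lipschitz. Then there is a unique solution for each $X_\rho\in L^2(\mathcal F_\rho)$. If $(X',Y',Z',\tilde Z')$ solves the same system up to additive errors $R_t\in\mathbf H\times\R$ in the coefficients and $\chi$ in the terminal condition, then the differences $\hat X=X-X'$, etc., satisfy
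\begin{equation}\label{est}
\E_\rho\Big[\sup_{\rho\leqslant t\leqslant r}(\hat X_t^2+\hat Y_t^2)+\int_\rho^r(\hat Z_t^2+\|\hat{\tilde Z}_t\|^2)dt\Big]
\leqslant C\,\E_\rho\Big[\hat X_\rho^2+\chi^2+\int_\rho^r|R_t|^2dt\Big].
\end{equation}
\end{mypro}

\begin{proof}
Replace $(Y,Z,\tilde Z)$ in the forward equation by a given $\mathbf H$-valued process $\theta$. The usual estimates for forward and backward equations with jumps \cite{TL,BBP} give \eqref{est} with the extra term $C\kappa'^2\E_\rho\int_\rho^r|\theta_t-\theta_t'|^2dt$ on the right. If $C\kappa'^2(1+T)\leqslant\frac12$, the map $\theta\mapsto(Y_-,Z,\tilde Z)$ is a contraction, and at the fixed point the extra term is absorbed by the left side.
\end{proof}

Under (H1), it follows that all $J(r,\cdot\,;c)$ are $\ell$-Lipschitz for some $\ell=\ell(L,T,\lambda)\geqslant L$. Hence $V(r,\cdot)$ is $\ell$-Lipschitz or identically $-\infty$. Moreover,
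\begin{equation}\label{usc}
\limsup_{h\downarrow0}V(r-h,x)\leqslant V(r,x),\qquad V(h,x)\leqslant\phi(x)+C(1+|x|)\sqrt h .
\end{equation}
For the first inequality, restrict a solution to $[0,r-h]$. Its terminal error $Y_{r-h}-\phi(X_{r-h})$ tends to $0$ in $L^2$, since a.s.\ there is no jump at $r$. For the second, fix a constant control and compare the solution with $(x,\phi(x),0,0)$.

A {\it trajectory} on $[0,s]$ is a square integrable solution of the two differential equations in \eqref{sys}, for some control, with no terminal condition. The next lemma is an $L^2$ version of one half of the geometric dynamic programming principle of \cite{ST}.

\begin{mylem}\label{glue}
Let (H1) hold and $0<s\leqslant r\leqslant T$. With $C=C(L,T,\lambda)$, every trajectory on $[0,s]$ satisfies
\[
V(r,X_0)\leqslant Y_0+C\big\|\big(V(r-s,X_s)-Y_s\big)^+\big\|_2 .
\]
\end{mylem}

See Appendix A.1 for the proof.

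\section{Convexification and the weak coupling limit}

The effect is caused by the following growth condition. It holds, for example, if $\sigma$ is affine in $k$ with a nonzero slope, however small.

\medskip
\noindent{\bf (H2)} For some $u_0\in\mathbf U$, $\ \limsup_{k\to+\infty}\sigma(0,0,0,k,u_0)^2/k=\infty$.

\medskip
Under (H2), the pair $(X,Y)$ can be moved along a segment to its endpoints, almost instantly and almost without loss.

\begin{mylem}\label{lottery}
Let (H1)--(H2) hold and $x_1<x<x_2$. Let $\pi$ be an affine function with slope $p\in[-\ell,\ell]$, and put $\Psi(\xi)\triangleq\min_{i=1,2}\{\pi(x_i)+\ell|\xi-x_i|\}$. There are $\tau_n\to0$ and trajectories on $[0,\tau_n]$ such that
\[
X^n_0=x,\qquad Y^n_0=\pi(x),\qquad\big\|\big(\Psi(X^n_{\tau_n})-Y^n_{\tau_n}\big)^+\big\|_2\to0 .
\]
\end{mylem}

See Appendix A.2 for the proof. Our first main result follows.

\begin{mythm}\label{convex}
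{\bf (Convexification)} Let (H1)--(H2) hold and $0<r\leqslant T$. Then $V(r,\cdot)$ is convex or identically $-\infty$. If $\phi$ has an affine minorant, $V(r,\cdot)$ does not change when $\phi$ is replaced by $\phi^{**}$. If $\phi$ has no affine minorant, $V(r,\cdot)\equiv-\infty$.
\end{mythm}

\begin{proof}
Suppose that $V(r,\cdot)$ is finite. Let $x_1<x<x_2$, and let $\pi$ be the affine function equal to $V(r,\cdot)$ at $x_1,x_2$. By \eqref{usc} and the Lipschitz property, $V(r-\tau_n,\cdot)\leqslant\Psi+o(1)$ uniformly on $\R$. Lemmas \ref{glue} and \ref{lottery} give $V(r,x)\leqslant\pi(x)$, which is convexity.

The number $\phi^{**}(x)$ is the infimum of $\theta\phi(x_1)+(1-\theta)\phi(x_2)$ over all convex combinations $x=\theta x_1+(1-\theta)x_2$. So convexity and \eqref{usc} give $\limsup_{h\downarrow0}V(h,x)\leqslant\phi^{**}(x)$ for all $x$. Take a trajectory on $[0,r]$ with $Y_r\geqslant\phi^{**}(X_r)$. Then
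\[
\big(V(h,X_{r-h})-Y_{r-h}\big)^+\leqslant\big(V(h,X_r)-Y_r\big)^++\ell|X_r-X_{r-h}|+|Y_r-Y_{r-h}|,
\]
which tends to $0$ in $L^2$ by dominated convergence. Lemma \ref{glue} yields
\begin{equation}\label{super}
V(r,X_0)\leqslant Y_0\quad\text{for every trajectory on $[0,r]$ with }Y_r\geqslant\phi^{**}(X_r).
\end{equation}
If $\phi^{**}\equiv-\infty$, solve both equations forward from an arbitrary $Y_0$ with $Z=\tilde Z=0$. This gives $V(r,\cdot)\equiv-\infty$. Otherwise $\phi^{**}$ is $L$-Lipschitz, and \eqref{super} shows that $V$ is at most the value for $\phi^{**}$. The reverse inequality is Lemma \ref{glue} for the terminal function $\phi^{**}$, with $s=r$.
\end{proof}

For bounded costs, Theorem \ref{convex} determines the value exactly.

\begin{mycor}\label{ode}
Let (H1)--(H2) hold. Suppose that $\phi$ and $g(\cdot,0,0,0,u_0)$ are bounded, and that $g(x,0,0,0,u)$ is bounded below in $(x,u)$. Then $V(r,x)=y(r)$ for $0<r\leqslant T$ and $x\in\R$, where
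\[
y'=G(y),\qquad y(0)=\inf\phi,\qquad G(y)\triangleq\inf_{x,u}g(x,y,0,0,u).
\]
\end{mycor}

An ordinary coercive running cost can take the place of $a$.

\begin{mypro}\label{coercive}
Let (H1) hold with $\mathbf U=\R$, $b=b_*+u$ and $g=g_*+\Lambda(u)$, where $b_*,g_*,\sigma,f$ do not depend on the control, $\Lambda$ is continuous, and $\Lambda(u)\to\infty$ as $|u|\to\infty$. Then $V$ does not change if $a\equiv0$ is imposed.
\end{mypro}

We also obtain a necessary condition for optimality.

\begin{mypro}\label{nec}
Let (H1)--(H2) hold. If an optimal control exists for $(r,x)$, with $r>0$, then its state satisfies $\phi(\bar X_r)=\phi^{**}(\bar X_r)$ a.s.\ on $\{T_1>r\}$. In particular, if $\phi\in C^2$, then $\phi_{xx}(\bar X_r)\geqslant0$ a.s.\ on that event.
\end{mypro}

These three statements are proved in Appendices A.3--A.5. Note that $\phi_{xx}(\bar X_r)$ is the terminal value of the second-order adjoint process in \cite{WSS}.

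We turn to the limit $\kappa\to0$. Let $\psi^0$ be the decoupled coefficient, obtained from $\psi$ by setting $y=z=k=\tilde z=0$.

\medskip
\noindent{\bf (H3)} $|\psi^0|\leqslant L$, and $|\psi-\psi^0|\leqslant\kappa$ whenever $z=k=\tilde z=0$.

\medskip
In the rest of this section and in Appendices A.6--A.7, $C$ depends only on $L,T,\lambda$. For a given control, an {\it $\epsilon$-path} on $[0,h]$ from $x$ is a solution of
\[
dX_t=(b^0(X_t,u_t)+\alpha_t)dt+(\sigma^0(X_t,u_t)+\beta_t)dW_t+\int_\cE\big(f^0(X_{t-},\tilde u_{(t,e)},e)+\gamma_{(t,e)}\big)\tN
\]
with $X_0=x$, where $\alpha,\beta,\gamma$ are predictable and $\E\int_0^h(\alpha_t^2+\beta_t^2+\|\gamma_t\|^2)dt\leqslant\epsilon^2h$. The decoupled value $V^0(r,x)$ is the infimum of $\E[\phi(X_r)+\int_0^rg^0(X_t,u_t)dt]$ over all controls, where $X$ is the $0$-path from $x$. Clearly $|V^0(r,\cdot)-\phi|\leqslant C$.

A function $v:[0,T]\times\R\to\R$, Lipschitz in $x$, is a {\it subsolution} if $v(0,\cdot)\leqslant\phi$ and
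\begin{equation}\label{bell}
v(r+h,x)\leqslant\E\Big[v(r,X_h)+\int_0^hg^0(X_t,u_t)dt\Big]
\end{equation}
for all $0\leqslant r<r+h\leqslant T$, all $x$ and all controls, where $X$ is the $0$-path from $x$. Define
\[
\check V\triangleq\sup\{v:\ v\text{ is a subsolution and is convex in }x\},\qquad\sup\emptyset=-\infty .
\]
Then $\check V$ is convex in $x$, $\check V\leqslant V^0$, and $\check V$ depends only on the decoupled data.

\begin{mylem}\label{step}
Let (H1) and (H3) hold, and suppose that $V$ is finite. There is $\epsilon=C\kappa$ such that, for all $r,h,x$ and each control, some $\epsilon$-path satisfies \eqref{bell} for $v=V$ with $\epsilon h$ added on the right. In particular, $V^0$ is a subsolution.
\end{mylem}

\begin{proof}
Solve \eqref{sys} on $[0,h]$ with $a=0$ and the $\ell$-Lipschitz terminal function $V(r,\cdot)$. By (H3), the constant process $(x,V(r,x),0,0)$ has errors bounded by $C$. So \eqref{est} gives $\E\int_0^h(Z_t^2+\|\tilde Z_t\|^2)dt\leqslant Ch$. By (H1) and (H3), $X$ is a $C\kappa$-path and $\E\int_0^h|g-g^0|dt\leqslant C\kappa h$. Finally, Lemma \ref{glue} gives $V(r+h,x)\leqslant Y_0=\E[V(r,X_h)+\int_0^hg\,dt]$. For the last assertion, apply this to the decoupled system, where $\kappa=0$.
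\end{proof}

The next lemma is a form of Krylov's shaking of coefficients \cite{Kry}.

\begin{mylem}\label{shake}
Let (H1) and (H3) hold and $\epsilon>0$. Let $v$ be Lipschitz in $x$ with $v(0,\cdot)\leqslant\phi$. Suppose that, for all $r,h,x$ and each control, some $\epsilon$-path satisfies \eqref{bell} with $\epsilon h$ added on the right. Then there is a subsolution $v^\epsilon\geqslant v-C\epsilon$ which is $C$-Lipschitz in $x$ and satisfies \eqref{bell} for every $\epsilon$-path. It is convex in $x$ if $v$ is.
\end{mylem}

See Appendix A.6 for the proof. In place of a comparison theorem we use the following lemma, whose conclusion does not depend on $C_1$.

\begin{mylem}\label{minp}
Let $D$ be bounded below on $[0,r]$, with $dD_t=-F_tdt+\zeta_tdW_t+\int_\cE\tilde\zeta_{(t,e)}\tN$ and $\zeta,\tilde\zeta$ square integrable. Put $\vartheta_-\triangleq\int_\cE\tilde\zeta^-d\nu$. Suppose that, for some constants $\epsilon,C_1\geqslant0$,
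\[
D_r\geqslant-\epsilon,\qquad F+\int_\cE\tilde\zeta\,d\nu\geqslant-\epsilon-C_1\big(|\zeta|+\zeta^2+\vartheta_-+\vartheta_-^2\big).
\]
Then $D_0\geqslant-(1+r)\epsilon$.
\end{mylem}

\begin{proof}
Adding $\epsilon(1+r-t)$ to $D_t$, we may assume $\epsilon=0$. Let $\mu\geqslant\max\{1,4C_1\}$, $s=\mu|\zeta|$ and $s'=\mu\vartheta_-$. By It\^o's formula and Jensen's inequality, the drift of $e^{-\mu D}$, divided by $e^{-\mu D}$, is
\[
\mu\Big(F+\int_\cE\tilde\zeta\,d\nu\Big)+\frac{\mu^2\zeta^2}2+\int_\cE(e^{-\mu\tilde\zeta}-1)d\nu
\geqslant\frac{s^2}4-C_1s+\lambda e^{s'/\lambda}-2\lambda-C_1(s'+s'^2)\geqslant-C_2,
\]
where $C_2$ does not depend on $\mu$. So $e^{C_2t-\mu D_t}$ is a bounded submartingale, and $e^{-\mu D_0}\leqslant e^{C_2r}$. Let $\mu\to\infty$.
\end{proof}

The growth condition opposite to (H2) is that, for some $\Gamma\geqslant0$,
\begin{equation}\label{root}
|\sigma(x,y,0,k,u)-\sigma^0(x,u)|^2\leqslant\Gamma k\qquad\text{for all }x,y,u\text{ and }k\geqslant1 .
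\end{equation}

\begin{mylem}\label{lower}
Let (H1) and (H3) hold, and let $c=(u,\tilde u,a)$ be a control. Then $J(r,x;c)\geqslant v(r,x)-C(\kappa+m)$ in each of the following cases:

(a) $v$ is a subsolution which is convex in $x$, and $m=0$;

(b) $v=V^0$, \eqref{root} holds, and $m=\Gamma$;

(c) $v=V^0$, $a\leqslant M$ with $M\geqslant1$, and $m=\kappa^2M$.
\end{mylem}

See Appendix A.7 for the proof. We can now answer the question of the Introduction.

\begin{mythm}\label{limit}
{\bf (Weak coupling limit)} Let (H1) and (H3) hold. There is $C=C(L,T,\lambda)$ such that the following statements hold on $(0,T]\times\R$.

(i) Under (H2), $|V-\check V|\leqslant C\kappa$ if $\phi$ has an affine minorant, and $V=\check V=-\infty$ otherwise.

(ii) Under \eqref{root}, $|V-V^0|\leqslant C(\kappa+\Gamma)$.

(iii) For every $M\geqslant1$, $|V_M-V^0|\leqslant C(\kappa+\kappa^2M)$.
\end{mythm}

\begin{proof}
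(i) If $\phi$ has no affine minorant, there is no convex subsolution, and Theorem \ref{convex} applies. If $\pi$ is an affine minorant, then $\pi(x)-(L^2+L)r$ is a convex subsolution. Lemma \ref{lower}(a) gives $V\geqslant\check V-C\kappa>-\infty$. By Theorem \ref{convex}, the value function for $\phi^{**}$ is convex in $x$ for all $r\geqslant0$, and it equals $V$ for $r>0$. Lemmas \ref{step} and \ref{shake}, applied to it, produce a convex subsolution which is at least $V-C\kappa$ for $r>0$. Hence $\check V\geqslant V-C\kappa$.

(ii), (iii) The lower bounds are Lemma \ref{lower}(b) and (c). Now take any control with $a=0$. As in Lemma \ref{step}, the solution of the decoupled FBSDEP satisfies $\E\int_0^r(Z_t^2+\|\tilde Z_t\|^2)dt\leqslant C$. It therefore solves \eqref{sys} up to errors of norm at most $C\kappa$. By \eqref{est}, $V\leqslant V_M\leqslant V^0+C\kappa$.
\end{proof}

\begin{myrem}
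Keep the decoupled data fixed, assume (H1) and (H3), and let $\sigma=\sigma^0(x,u)+\kappa s(k)$, where $s$ is $1$-Lipschitz and $s(0)=0$. Then (i) and (ii) cover all cases. As $\kappa\downarrow0$, the value tends to $\check V$ if $\limsup_{k\to+\infty}s(k)^2/k=\infty$, and to $V^0$ otherwise. In the first case the value is discontinuous at $\kappa=0$, for some $x$, whenever $V^0(r,\cdot)$ is not convex.
\end{myrem}

\begin{myexa}\label{heat}
Let $b=f=g=0$ and $\sigma=1+\kappa k$, with $0<\kappa\leqslant\kappa_0$ and $L\geqslant1$. If $\phi$ has an affine minorant, then for $r>0$
\[
V(r,x)=\E\,\phi^{**}(x+W_r),\qquad\text{whereas}\qquad V^0(r,x)=\E\,\phi(x+W_r).
\]
Indeed, $a=0$ gives $\tilde Z=0$ and $X=x+W$, so the upper bound follows from Theorem \ref{convex}. For the lower bound, fix $\tau>0$ and put $w(t,x)=\E\phi^{**}(x+W_{r-t+\tau})$ and $D_t=Y_t-w(t,X_t)$. Here $D$ is bounded below by \eqref{Yphi}, $D_r\geqslant-L\sqrt\tau$, $\tilde\zeta=\tilde Z$, and $F\geqslant\kappa Kw_{xx}$, with $w_{xx}$ bounded and nonnegative. Apply Lemma \ref{minp} and let $\tau\to0$.

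Since $f=0$, the Markovian ansatz $Y_t=v(t,X_t)$ forces $\tilde Z=0$. So the formal Hamilton--Jacobi--Bellman equation is the heat equation, with solution $V^0$. If $\phi$ is not convex, then $V_M(r,x)<V^0(r,x)$ for large $M$. Thus that equation can give the wrong value even for the compact control domain $[0,M]$. Also, for $\phi=\cos$, the control $a=0$ minimizes the Hamiltonian of \cite{WSS} but violates the condition in Proposition \ref{nec}.
\end{myexa}

\begin{myexa}
The orders in (i) and (iii) cannot be improved. Take $b=f=0$ and $\sigma=\kappa k$.

If $g=\kappa\tanh y$ and $\phi=1$, then $V^0=\check V=1$, while $V_M\geqslant V\geqslant1+\kappa r\tanh1$ by Corollary \ref{ode}.

Next let $g=0$, $\phi(x)=-|x|$, $\lambda=1$, $r=2$, $x=0$ and $\kappa\leqslant\min\{\kappa_0,1/40\}$. Then $V^0(2,0)=0$. Use $a_t=MI_{\{T_1\leqslant\tau\}}I_{(1,2]}(t)$ with $\tau\leqslant1$. The martingale representation of $\phi(X_2)+MI_{\{T_1\leqslant\tau\}}$ gives $K=K^1+K^2$, where
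\[
K^2_t=Me^{t-\tau}I_{\{t\leqslant\tau\wedge T_1\}},\qquad\E\int_0^2|K^1_t|^2dt\leqslant\E|X_2|^2=\kappa^2\,\E\int_0^2|K_t|^2dt .
\]
Hence $\|\int K^1dW\|_2\leqslant2\kappa M\sqrt\tau$. Conditioning on $\{T_1>\tau\}$ gives $\E|\int K^2dW|\geqslant e^{-2}\sqrt{2/\pi}\,M\sqrt\tau\geqslant M\sqrt\tau/10$. So $Y_0\leqslant M\tau-\kappa M\sqrt\tau/20$, and the choice $\sqrt\tau=\kappa/40$ yields $V_M(2,0)\leqslant-\kappa^2M/1600$.
\end{myexa}

\section{Concluding remarks}

Small Lipschitz constants make the state equation \eqref{sys} well posed, but they need not keep the optimal value near the decoupled one. Under (H1) and (H3), the only coupling responsible is that of $\sigma$ to $\tilde Z$. If $\sigma$ does not depend on $k$, then \eqref{root} holds with $\Gamma=\kappa^2$, and all the other couplings together move the value by $O(\kappa)$.

We have not identified the limit of $V_M$ when $\kappa^2M$ stays of order one, nor characterized when the infimum is attained. Multidimensional states and infinite jump measures are also left open.

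\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

\subsection*{A.1\quad Proof of Lemma \ref{glue}}

The functions $J(r-s,\cdot\,;c)$ have a common Lipschitz constant. So there are controls $c^1,c^2,\dots$ such that $v_n\triangleq\min_{j\leqslant n}J(r-s,\cdot\,;c^j)$ decreases to $V(r-s,\cdot)$. By dominated convergence, it suffices to prove the claim with $v_n$ in place of $V(r-s,\cdot)$.

On $(s,r]$ use the time shift of $c^j$, where $j$ is the first index attaining $v_n(X_s)$. Let $(\bar X,\bar Y,\bar Z,\bar{\tilde Z})$ be the corresponding solution with $\bar X_s=X_s$. Then $\bar Y_s=v_n(X_s)$. Indeed, for a fixed shifted control $c^j$, the identity $\bar Y_s=J(r-s,\bar X_s;c^j)$ holds for simple initial values by uniqueness, and for all initial values by \eqref{est}; it is then localized to the events that determine $j$. If $s=r$, we just have $\bar Y_s=\phi(X_s)$.

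For $0<\delta<s$, put
\[
\Delta=(Y_s-\bar Y_s)^+,\qquad\Delta_\delta=\E_{s-\delta}[\Delta\wedge\delta^{-1}],\qquad\chi_\delta=Y_s-\Delta_\delta-\bar Y_s .
\]
Since $\mathcal F_{s-}=\mathcal F_s$, we have $\Delta_\delta\to\Delta$ and $\chi_\delta\to-(\bar Y_s-Y_s)^+$ in $L^2$ as $\delta\to0$. Concatenate the two controls at $s$, and add $a'=\delta^{-1}\Delta_\delta I_{(s-\delta,s]}$ to $a$. This defines a control $c$. Concatenate also the components $X,Z,\tilde Z$, and set
\[
Y'_t=Y_t-\int_0^ta'_\theta\,d\theta\quad(t\leqslant s),\qquad Y'_t=\bar Y_t+\chi_\delta\quad(t\geqslant s).
\]
The two definitions agree at $s$. The resulting process solves \eqref{sys} for $c$, up to errors bounded by $C\Delta_\delta$ on $(s-\delta,s]$ and by $C|\chi_\delta|$ on $(s,r]$, with terminal error $\chi_\delta$. By \eqref{est},
\[
J(r,X_0;c)\leqslant Y_0+C\sqrt\delta\,\|\Delta\|_2+C\|\chi_\delta\|_2 .
\]
Let $\delta\to0$.\qed

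\subsection*{A.2\quad Proof of Lemma \ref{lottery}}

We may assume $\ell\kappa(2\lambda+1)\leqslant\frac14$. Choose $k=k_n\to\infty$ such that $s=|\sigma(0,0,0,k,u_0)|$ satisfies $s^2/k\to\infty$. Put $\tau=\tau_n=1/(s\sqrt k)$, so that
\[
k\tau\to0,\qquad s^2\tau\to\infty .
\]
Below, $n$ is large and $C$ does not depend on $n$.

By contraction, the equation $z=p\,\sigma(\xi,y,z,k,u_0)$ has a unique solution $z(\xi,y)$, which is Lipschitz. Write $\Sigma(\xi,y)=\sigma(\xi,y,z(\xi,y),k,u_0)$, and let
\[
Q=\{(\xi,y):\ x_1<\xi<x_2,\ |y-\pi(\xi)|<1\}.
\]
On $\bar Q$ we have $|\Sigma-\sigma(0,0,0,k,u_0)|\leqslant C+|\Sigma|/4$. Since $s\to\infty$ and $s\leqslant C+\kappa k$, it follows that on $\bar Q$
\[
s/2\leqslant|\Sigma|\leqslant2s,\qquad|z|\leqslant2\ell s\leqslant k .
\]

Use the control $(u_0,u_0,0)$ and solve both equations forward from $(x,\pi(x))$. Take $Z_t=z(X_{t-},Y_{t-})$ and $\tilde Z_{(t,e)}=k/\lambda$ up to and including the time
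\[
\rho=\tau\wedge T_1\wedge\inf\{t:\ (X_t,Y_t)\notin Q\},
\]
and take $Z=\tilde Z=0$ on $(\rho,\tau]$. These are Lipschitz equations, so they define a trajectory.

On $[0,\rho)$ there is no jump, and the $dt$-coefficients of $X$ and $Y$, compensators included, are bounded by $Ck$. The process $Y-\pi(X)$ has no Brownian part there, because $z=p\Sigma$. Thus $|Y-\pi(X)|\leqslant Ck\tau<1$ on $[0,\rho)$. There are three cases.

If $\rho=T_1$, then $Y_\rho\geqslant k/\lambda-C$ and $|X_\rho|\leqslant C+\kappa(2+1/\lambda)k$. Hence $\Psi(X_\rho)\leqslant C+k/(4\lambda)\leqslant Y_\rho$.

If $\rho<\tau\wedge T_1$, then $X_\rho\in\{x_1,x_2\}$. Hence $\Psi(X_\rho)-Y_\rho\leqslant\pi(X_\rho)-Y_\rho\leqslant Ck\tau$.

If $\rho=\tau<T_1$, then $\Psi(X_\rho)-Y_\rho\leqslant C$. This case has small probability. Indeed, the forward equation on $[0,\rho)$ shows that $|\int_0^\rho\Sigma\,dW|\leqslant x_2-x_1+Ck\tau$ in all cases, and so
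\[
\tfrac14s^2\tau\,P(\rho=\tau)\leqslant\E\int_0^\rho\Sigma^2dt\leqslant C .
\]

Therefore $\|(\Psi(X_\rho)-Y_\rho)^+\|_2\to0$. Finally, $P(T_1\leqslant\tau)\leqslant\lambda\tau$, so
\[
\E\big[|X_\tau-X_\rho|^2+|Y_\tau-Y_\rho|^2\big]\leqslant C\tau\,\E\big[1+X_\rho^2+Y_\rho^2\big]\leqslant C\tau(1+k^2\tau)\to0 .
\]
Since $\Psi$ is Lipschitz, the lemma follows.\qed

\subsection*{A.3\quad Proof of Corollary \ref{ode}}

The function $G$ is finite and $\kappa$-Lipschitz. For any control, $D_t=Y_t-y(r-t)$ solves a linear backward equation with generator $\alpha D+\beta Z+\gamma K+F$, where $|\alpha|,|\beta|,|\gamma|\leqslant\kappa<1$ and
\[
F_t=a_t+g(X_t,y(r-t),0,0,u_t)-G(y(r-t))\geqslant0,\qquad D_r\geqslant0 .
\]
Thus $D_0=\E[\eta_rD_r+\int_0^r\eta_tF_tdt]$, where $\eta>0$ solves $d\eta_t=\eta_{t-}(\alpha_tdt+\beta_tdW_t+\int_\cE\gamma_t\tN)$ and $\eta_0=1$. This gives $V(r,x)\geqslant y(r)$. For the control $(u_0,u_0,0)$, it also shows that $V$ is bounded above.

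By Theorem \ref{convex}, we may replace $\phi$ by $\phi^{**}\equiv\inf\phi$. A bounded convex function on $\R$ is constant, so $V(r,x)=v(r)$ for a bounded function $v$ with $v(0)=y(0)$.

Fix $(x,u)$. Consider the trajectory with control $(u,u,0)$, $Z=\tilde Z=0$, $X_0=x$ and $Y_0=v(r)+hg(x,v(r),0,0,u)$. It satisfies $\|Y_h-v(r)\|_2\leqslant C_{x,u}h^{3/2}$, uniformly in $r$. For a finite set $S\subset\R\times\mathbf U$, Lemma \ref{glue} therefore gives
\[
v(r+h)\leqslant v(r)+hG_S(v(r))+C_Sh^{3/2},\qquad G_S(y)\triangleq\min_{(x,u)\in S}g(x,y,0,0,u).
\]
The map $y\mapsto y+hG_S(y)$ is increasing for $h\leqslant1$. Iterating and letting $h\to0$, we see that $v$ is at most the solution of $y_S'=G_S(y_S)$, $y_S(0)=y(0)$. The functions $G_S$ are all $\kappa$-Lipschitz, so a sequence of them converges to $G$ locally uniformly. Hence $v\leqslant y$.\qed

\subsection*{A.4\quad Proof of Proposition \ref{coercive}}

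We use chattering. Given a control and its solution, let $m_t$ be the smallest $m\geqslant0$ such that
\[
\tfrac12\big[\Lambda(u_t+m)+\Lambda(u_t-m)\big]=\Lambda(u_t)+a_t .
\]
By continuity and coercivity, $m_t$ exists and is bounded and predictable. Put $u^n_t=u_t+(-1)^{\lfloor nt\rfloor}m_t$ and
\[
A^n_t=\int_0^t(u^n_s-u_s)ds,\qquad B^n_t=\int_0^t\big(\Lambda(u^n_s)-\Lambda(u_s)-a_s\big)ds .
\]
Each integrand is $(-1)^{\lfloor ns\rfloor}$ times a bounded process that does not depend on $n$. So $A^n_t,B^n_t\to0$ boundedly for all $(t,\omega)$. The process $(X+A^n,Y-B^n,Z,\tilde Z)$ solves \eqref{sys} for the control $(u^n,u^n,0)$, up to errors bounded by $C(|A^n|+|B^n|)$. By \eqref{est}, the cost of this control tends to $Y_0$.\qed

\subsection*{A.5\quad Proof of Proposition \ref{nec}}

The value is finite, so $\phi^{**}$ is finite. Put $\xi=(\phi-\phi^{**})(\bar X_r)\geqslant0$. Solve \eqref{sys} with the optimal control and the terminal condition $Y'_r=\phi^{**}(X'_r)+\xi I_{\{T_1\leqslant r\}}$. By \eqref{super}, $Y'_0\geqslant\bar Y_0$.

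Let $\hat X=\bar X-X'$, etc., and $\hat\Theta=(\hat Y_-,\hat Z,\hat{\tilde Z})\in\mathbf H$. Using difference quotients, write the difference of the forward coefficients as $A_t\hat X_{t-}+B_t\hat\Theta_t\in\mathbf H$, and that of the generators as $\alpha_t\hat X_{t-}+\langle\beta_t,\hat\Theta_t\rangle$. Here $B_t$ is an operator on $\mathbf H$ of rank at most one, $|A|+|\alpha|\leqslant C$ and $|B|+|\beta|\leqslant C\kappa$, with $C=C(L,T,\lambda)$. Also $\hat Y_r=\phi_1\hat X_r+\xi I_{\{T_1>r\}}$ with $|\phi_1|\leqslant L$.

As in \cite{HJX,WSS}, introduce the dual FBSDEP for $h$ and $\Pi=(m_-,n,\tilde n)$. The drift, diffusion and jump coefficients of $h$ are the components of $h_{t-}\beta_t+B_t^*\Pi_t\in\mathbf H$, and
\[
-dm_t=\big(\alpha_th_t+\langle A_t,\Pi_t\rangle\big)dt-n_tdW_t-\int_\cE\tilde n_{(t,e)}\tN,\qquad h_0=1,\quad m_r=\phi_1h_r .
\]
Proposition \ref{stab} applies to this system. By It\^o's formula, $h\hat Y-m\hat X$ is a martingale. Hence
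\[
\E\big[h_r\,\xi I_{\{T_1>r\}}\big]=\hat Y_0\leqslant0 .
\]

It remains to show that $h_r>0$ a.s.\ on $\{T_1>r\}$. Let $\rho_j$ be the first time $t\leqslant r$ with $t<T_1$ and $h_t=2^{-j}$, or $\infty$ if there is none. Apply \eqref{est} from time $\rho_j\wedge r$, comparing with the zero solution. The coefficients of $h$ are bounded by $C\kappa(|h_-|+|\Pi|)$, so on $\{\rho_j\leqslant r\}$
\[
\E_{\rho_j}\Big[\sup_{\rho_j\leqslant t\leqslant r}|h_t-2^{-j}|^2\Big]\leqslant C\kappa^24^{-j}.
\]
For small $\kappa_0$, Chebyshev's inequality gives $P(\rho_{j+1}\leqslant r)\leqslant\frac12P(\rho_j\leqslant r)$. On $\{T_1>r\}$ the process $h$ is continuous, so $h_r\leqslant0$ forces $\rho_j\leqslant r$ for all $j$. That event is null.\qed

\subsection*{A.6\quad Proof of Lemma \ref{shake}}

Put $d(q)=(q^2+\epsilon^2)^{1/2}$. Let $X,X'$ be $\epsilon$-paths on $[0,h]$ from $x,x'$, with the same control. It\^o's formula and Gronwall's lemma give $\E|X_t-X'_t|^2\leqslant e^{Ch}(|x-x'|^2+C\epsilon^2h)$. Hence, for some $\omega=\omega(L,\lambda)\geqslant0$,
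\begin{equation}\label{couple}
\E\,d(X_t-X'_t)\leqslant e^{\omega h}d(x-x'),\qquad t\leqslant h .
\end{equation}
Define
\[
v^\epsilon(r,x)=\sup_{q\in\R}\{v(r,x+q)-k(r)d(q)\},\qquad k(r)=(L+1)(1+r)e^{\omega r}.
\]
Then $v^\epsilon\geqslant v-k(T)\epsilon$ and $v^\epsilon(0,\cdot)\leqslant\phi$. Each $v^\epsilon(r,\cdot)$ is $k(T)$-Lipschitz if it is finite, and it is convex if $v(r,\cdot)$ is.

Let $X$ be any $\epsilon$-path from $x$. For $x'\in\R$, let $X'$ be the $\epsilon$-path from $x'$ supplied by the hypothesis, for the same control. We have $v(r,X'_h)\leqslant v^\epsilon(r,X_h)+k(r)d(X_h-X'_h)$ and $\epsilon\leqslant d(x-x')$. So \eqref{couple} gives
\[
v(r+h,x')\leqslant\E\Big[v^\epsilon(r,X_h)+\int_0^hg^0(X_t,u_t)dt\Big]+e^{\omega h}\big(k(r)+(L+1)h\big)d(x-x').
\]
The coefficient of $d(x-x')$ is at most $k(r+h)$. Taking the supremum over $x'$ proves \eqref{bell} for $v^\epsilon$ and $X$. The case $r=0$ shows that $v^\epsilon$ is finite.\qed

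\subsection*{A.7\quad Proof of Lemma \ref{lower}}

For $\kappa=0$ or $r=0$, the claim follows from the definition of a subsolution. So let $\kappa,r>0$. In all three cases, let $M\geqslant1$ be a bound for $a$. Comparing the solution on $[t,r]$ with $(X_t,\phi(X_t),0,0)$ in \eqref{est}, and using (H3), we get
\begin{equation}\label{Yphi}
|Y_t-\phi(X_t)|\leqslant CM\sqrt{r-t}.
\end{equation}
Set
\[
\delta=n(\kappa+m),\qquad\epsilon=(2+\lambda)^{1/2}(1+2L)\delta .
\]
The number $n\geqslant1$ is fixed in Step 3, and we require $2n\kappa_0\leqslant1$. Until then, $C$ does not depend on $n$.

\medskip
{\it Step 1. A smooth approximate subsolution.} Take $v^\epsilon$ from Lemma \ref{shake}. By \eqref{bell} and (H3),
\[
v^\epsilon(s+h,x)\leqslant v^\epsilon(s,x)+C\sqrt h .
\]
Thus $v^\epsilon$ is locally bounded and right upper semicontinuous in time, and hence Borel. Let $\varrho$ be a smooth probability density with compact support in $(0,1)$. For $0<\tau<r$ and $t\in[0,r-\tau]$, put
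\[
w(t,x)=\int_0^1\!\!\int_0^1v^\epsilon(r-t-\tau s,\,x+\delta q)\varrho(s)\varrho(q)\,ds\,dq .
\]
Then $w$ is smooth, $|w_x|\leqslant C$, $|w_{xx}|\leqslant C/\delta$, and
\begin{equation}\label{ends}
w(t,x)\leqslant\phi(x)+C\delta+C\sqrt{r-t},\qquad w(0,x)\geqslant v(r,x)-C\delta-C\sqrt\tau .
\end{equation}
In case (a), $w_{xx}\geqslant0$. For $(b,\sigma,f)\in\mathbf H$, write
\[
\mathcal A[b,\sigma,f]w=w_t+bw_x+\tfrac12\sigma^2w_{xx}+\int_\cE\big(w(t,x+f(e))-w-f(e)w_x\big)\nu(de).
\]

Fix $x$, $u\in\mathbf U$ and a bounded Borel map $\tilde u:\cE\to\mathbf U$, and evaluate the decoupled coefficients there. We claim that, at $(t,x)$ with $t>0$,
\begin{equation}\label{pde}
\mathcal A[b^0,\bar\sigma,f^0]w+g^0\geqslant-2L\delta\qquad\text{whenever }|\bar\sigma-\sigma^0|\leqslant\delta .
\end{equation}
Let $\xi$ be the L\'evy process with the frozen coefficients $(b^0,\bar\sigma,f^0)$. Take $h\leqslant t$ so small that $\E\xi_s^2\leqslant\delta^2$ for $s\leqslant h$. By the choice of $\epsilon$, the process $x+\delta q+\xi$ is an $\epsilon$-path on $[0,h]$ for every $q\in[0,1]$. Averaging \eqref{bell} gives
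\[
w(t-h,x)\leqslant\E\,w(t,x+\xi_h)+h(g^0+2L\delta).
\]
Subtract $w(t,x)$, divide by $h$ and let $h\to0$ to obtain \eqref{pde}.

\medskip
{\it Step 2. The drift of $D_t=Y_t-w(t,X_t)$.} By \eqref{Yphi} and \eqref{ends}, $D$ is bounded below. It has the form in Lemma \ref{minp}, with
\[
F=a+g+\mathcal A[b,\sigma,f]w,\qquad\zeta=Z-\sigma w_x,\qquad\tilde\zeta=\tilde Z-\big[w(t,X_{t-}+f)-w(t,X_{t-})\big],
\]
where the coefficients are evaluated along the solution. Put
\begin{gather*}
\vartheta=|\zeta|+\int_\cE|\tilde\zeta|d\nu,\qquad S=|Z|+\int_\cE|\tilde Z|d\nu,\\
\Delta=|b-b^0|+|\sigma-\sigma^0|+|g-g^0|+\int_\cE|f-f^0|d\nu .
\end{gather*}
Note the identity
\begin{equation}\label{id}
\int_\cE\tilde\zeta\,d\nu-\vartheta=-|\zeta|-2\vartheta_- .
\end{equation}
By (H1), (H3) and $|w_x|\leqslant C$, we have $\Delta\leqslant C\kappa(1+S)$ and $S\leqslant\vartheta+C(1+\Delta)$. For small $\kappa_0$, it follows that
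\begin{equation}\label{SD}
S\leqslant C(1+\vartheta),\qquad\Delta\leqslant C\kappa(1+\vartheta).
\end{equation}
Let $\bar\sigma$ be the point of $[\sigma^0-\delta,\sigma^0+\delta]$ nearest to $\sigma$, and let $\varsigma=\sigma-\bar\sigma$. If $n$ exceeds the constant in \eqref{SD}, then
\begin{equation}\label{vs}
|\varsigma|\leqslant C\kappa\vartheta .
\end{equation}
Now $\sigma^2-\bar\sigma^2=2\bar\sigma\varsigma+\varsigma^2$, $|\bar\sigma w_{xx}|\leqslant C(1+1/\delta)$ and $\kappa/\delta\leqslant1/n$. So \eqref{pde}, \eqref{SD} and \eqref{vs} give
\begin{equation}\label{F1}
F\geqslant-C\delta-C(\kappa+1/n)\vartheta+\tfrac12\varsigma^2w_{xx}.
\end{equation}
In case (a), the last term is nonnegative. In cases (b) and (c), we show that
\begin{equation}\label{quad}
\varsigma^2\leqslant C\kappa^2(1+\zeta^2+\vartheta_-^2)+Cm\vartheta .
\end{equation}

{\it Case (b).} If $\vartheta\leqslant1$, \eqref{quad} follows from \eqref{vs}, so suppose $\vartheta>1$. For small $\kappa_0$, \eqref{SD} and \eqref{id} give
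\[
K\geqslant\int_\cE\tilde\zeta\,d\nu-C(1+\Delta)\geqslant-C-|\zeta|-2\vartheta_-,\qquad K^+\leqslant S\leqslant C\vartheta .
\]
Use \eqref{root} if $K\geqslant1$, and (H1), (H3) if $K<1$. We obtain
\[
|\sigma-\sigma^0|\leqslant\kappa|Z|+\kappa(2+K^-)+(\Gamma K^+)^{1/2}.
\]
Since $|Z|\leqslant|\zeta|+C+C|\sigma-\sigma^0|$ and $|\varsigma|\leqslant|\sigma-\sigma^0|$, \eqref{quad} follows for small $\kappa_0$.

{\it Case (c).} Here $\delta\leqslant2n\kappa M\leqslant M$. Also $w\geqslant\phi-C-C\delta$, because $V^0\geqslant\phi-C$. Together with \eqref{Yphi} and \eqref{ends}, this gives $|D|\leqslant CM$. The predictable process $\tilde\zeta$ gives the jumps of $D$, so $|\tilde\zeta|\leqslant CM$ a.e.\ for $dt\otimes\nu\otimes P$. Thus $\vartheta^2\leqslant2\zeta^2+CM\vartheta$, and \eqref{vs} implies \eqref{quad}.

\medskip
{\it Step 3. Conclusion.} We have $|w_{xx}|\leqslant C/\delta$, $\kappa^2/\delta\leqslant\kappa\leqslant\min\{\delta,1\}$ and $m/\delta\leqslant1/n$. Hence, in all three cases, \eqref{F1} yields
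\[
F\geqslant-C\delta-C(\kappa+1/n)\vartheta-C(\zeta^2+\vartheta_-^2).
\]
Fix $n$ large and then $\kappa_0$ small, both depending only on $L,T,\lambda$, so that $C(\kappa+1/n)\leqslant1$. By \eqref{id},
\[
F+\int_\cE\tilde\zeta\,d\nu\geqslant-C\delta-C\big(|\zeta|+\zeta^2+\vartheta_-+\vartheta_-^2\big).
\]
By \eqref{Yphi} and \eqref{ends}, $D_{r-\tau}\geqslant-C\delta-CM\sqrt\tau$. Lemma \ref{minp} on $[0,r-\tau]$ and \eqref{ends} now give
\[
Y_0\geqslant v(r,x)-C\delta-CM\sqrt\tau .
\]
Letting $\tau\to0$ completes the proof.\qed

\begin{thebibliography}{99}
\bibitem{Ant} F. Antonelli, Backward-forward stochastic differential equations, {\it Ann. Appl. Probab.} 3 (1993), 777--793.
\bibitem{BBP} G. Barles, R. Buckdahn, E. Pardoux, Backward stochastic differential equations and integral-partial differential equations, {\it Stochastics Stochastics Rep.} 60 (1997), 57--83.
\bibitem{BL} E. Bayraktar, J. Li, Stochastic Perron for stochastic target problems, {\it J. Optim. Theory Appl.} 170 (2016), 1026--1054; arXiv:1604.03906.
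\bibitem{Bou} B. Bouchard, Stochastic targets with mixed diffusion processes and viscosity solutions, {\it Stochastic Process. Appl.} 101 (2002), 273--302.
\bibitem{CPT} J. Cvitani\'c, H. Pham, N. Touzi, Super-replication in stochastic volatility models under portfolio constraints, {\it J. Appl. Probab.} 36 (1999), 523--545.
\bibitem{Hu} M. Hu, Stochastic global maximum principle for optimization with recursive utilities, {\it Probab. Uncertain. Quant. Risk} 2 (2017), Paper No.\ 1.
\bibitem{HJX} M. Hu, S. Ji, X. Xue, A global stochastic maximum principle for fully coupled forward-backward stochastic systems, {\it SIAM J. Control Optim.} 56 (2018), 4309--4335.
\bibitem{KMZ} C. Karnam, J. Ma, J. Zhang, Dynamic approaches for some time-inconsistent optimization problems, {\it Ann. Appl. Probab.} 27 (2017), 3435--3477.
\bibitem{Kob} M. Kobylanski, Backward stochastic differential equations and partial differential equations with quadratic growth, {\it Ann. Probab.} 28 (2000), 558--602.
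\bibitem{Kry} N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, {\it Probab. Theory Related Fields} 117 (2000), 1--16.
\bibitem{LW1} J. Li, Q. Wei, $L^p$ estimates for fully coupled FBSDEs with jumps, {\it Stochastic Process. Appl.} 124 (2014), 1582--1611.
\bibitem{LW2} J. Li, Q. Wei, Stochastic differential games for fully coupled FBSDEs with jumps, arXiv:1302.0938.
\bibitem{PT} E. Pardoux, S. Tang, Forward-backward stochastic differential equations and quasilinear parabolic PDEs, {\it Probab. Theory Related Fields} 114 (1999), 123--150.
\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems, {\it SIAM J. Control Optim.} 28 (1990), 966--979.
\bibitem{SS} Y. Sannikov, A. Skrzypacz, The role of information in repeated games with frequent actions, {\it Econometrica} 78 (2010), 847--882.
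\bibitem{ST} H. M. Soner, N. Touzi, Dynamic programming for stochastic target problems and geometric flows, {\it J. Eur. Math. Soc.} 4 (2002), 201--236.
\bibitem{STW} Y. Song, S. Tang, Z. Wu, The maximum principle for progressive optimal stochastic control problems with random jumps, {\it SIAM J. Control Optim.} 58 (2020), 2171--2187.
\bibitem{SW} Y. Song, H. Wang, Dynamic programming and Hamilton--Jacobi--Bellman equations for stochastic control with jumps under progressive controls, arXiv:2612.42042.
\bibitem{TL} S. Tang, X. Li, Necessary conditions for optimal control of stochastic systems with random jumps, {\it SIAM J. Control Optim.} 32 (1994), 1447--1475.
\bibitem{WSS} B. Wang, Y. Si, J. Shi, A general maximum principle for progressive optimal control of fully coupled forward-backward stochastic systems with jumps, arXiv:2407.04201.
\end{thebibliography}

\end{document}
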